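# Optimal Error Probabilities for Normalized Likelihood Model Selection in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Many estimators of the number of communities in the stochastic block model (SBM) are consistent, but consistency does not say how often they are wrong. We determine how small the error probability can be for a fixed SBM with independent labels and positive connection probabilities, either dense or sparse with diverging average degree. No consistent estimator beats the exponential rate $(1-\pi_{\min})^n$, where $\pi_{\min}$ is the smallest community probability. With two or more communities, the Decomposed Normalized Maximum Likelihood (DNML) estimator of Cerqueira and Baptistão attains this rate. Its penalty term $n\log((k-1)!)$ can be lowered to $n\log(k-1)$, and no further, without losing the rate. Our main result is a second-order lower bound, under a generic separation condition, for all estimators that attain the rate. In dense networks it is sharp up to a factor $1+o(1)$, apart from an integrality exception. A data-driven penalty attains the bound, in polynomial time if the number of communities has a known fixed upper bound. The original penalty can lose an arbitrarily large power of $n$.

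## 1 Introduction

The Stochastic Block Model (SBM) of Holland et al. (1983) describes a network whose nodes belong to hidden communities that determine their connection probabilities. The number $k_0$ of communities is rarely known. It can be estimated by cross-validation (Chen and Lei, 2018), sequential testing (Lei, 2016), spectral methods (Le and Levina, 2022) or penalized likelihood.

Within the last family, Wang and Bickel (2017) used a penalty of order $n\log n$, and Hu et al. (2020) one of order $n$. Penalties of order $\log n$ were studied by Cerqueira and Leonardi (2020) for the integrated likelihood, and by Cerqueira, Leonardi and Matias (2026) for the maximum likelihood. The latter paper also repairs a gap in earlier non-underestimation proofs. We do not use those proofs.

Cerqueira and Baptistão (2026), cited below as CB, consider the Normalized Maximum Likelihood (NML), the Normalized Maximum Complete Likelihood (NMCL) and the DNML of Yamanishi et al. (2019). For the last two criteria they add $n\log((k-1)!)$ to a logarithmic penalty. This term pays for a union bound over the labels, and they ask whether it can be removed. Their bound on the probability of overestimation is polynomial in $n$, as is that of Cerqueira, Leonardi and Matias.

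Optimal error exponents are known for order estimation in Markov chains (Finesso et al., 1996), hidden Markov models (Gassiat and Boucheron, 2003) and independent samples (Chambaz, 2006). In those settings, consistency forces the overestimation exponent to vanish. Merhav et al. (1989) obtain a positive exponent with a linear threshold, at the price of consistency. For the SBM, van Waaij and Kleijn (2020) give exponential upper bounds for a posterior when the communities have nearly equal sizes. We know of no optimal error rate for the SBM with independent labels.

In this work, we find that rate, and with it the limit to which the estimators of CB can be improved. The model is fixed, its connection probabilities are positive and of order $\rho_n$, and $n\rho_n\to\infty$.

1. For $k_0\ge2$, the best exponential rate of a consistent estimator is $(1-\pi_{\min})^n$. The DNML and NMCL estimators of CB attain it. The smallest linear term that does so for all models is $n\log(k-1)$, and logarithmic penalties have exponent zero.
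2. Under a generic separation condition, every estimator that attains this rate must overlook communities with fewer than $x/\rho_n$ nodes, for an explicit constant $x$. This gives a second-order lower bound on its error probability, and a data-driven penalty matches the bound.
3. Given a fixed upper bound on $k_0$, the bound is attained in polynomial time. In contrast, the DNML estimator with adjacency spectral labels has exponent zero when $k_0\ge3$ and $n\rho_n\le n^{1/2-\epsilon}$.

Section 2 fixes the notation, Section 3 states the main results, and Section 4 treats computation. Section 5 evaluates the bounds on two models. The longer proofs are in the Appendix.

## 2 Model

The labels $Z_1,\dots,Z_n$ are independent with distribution $\pi\in\Pi^{k_0}$, where $\Pi^k$ is the set of positive probability vectors on $[k]=\{1,\dots,k\}$. Given $Z$, the edge indicators $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho_nS_{Z_iZ_j}$. The matrix $S$ is symmetric with distinct rows, and $\pi$ and $S$ do not depend on $n$. We fix a sequence $\rho_n$ in one of two regimes:

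- *dense*: $\rho_n=1$, and the entries of $S$ lie in $(0,1)$;
- *sparse*: $\rho_n\to0$, $n\rho_n\to\infty$, and the entries of $S$ lie in $(0,\infty)$.

Let $\Theta_{k_0}$ be the set of such pairs $\theta=(\pi,S)$, and let $N_a$ be the size of community $a$. For $z\in[k]^n$, let $p(z)$ be the vector of label frequencies and put
$$\ell(z)=\log\sup_{\pi,P}\mathbb P_\pi(z)\,\mathbb P_P(A\mid z),\qquad \ell_k=\max_{z\in[k]^n}\ell(z).$$
We write $H$ for entropy and $\mathrm{KL}$ for Kullback–Leibler divergence.

Let $S^{-a}$ be $S$ without row and column $a$, and let $\pi^{-a}_b=\pi_b/(1-\pi_a)$ for $b\ne a$. Define
$$D_a=\min_{b\ne a}\sum_{h\ne a}\pi_h^{-a}\,\phi(S_{ah},S_{bh}),$$
where $\phi(u,v)=\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))$ in the dense regime and $\phi(u,v)=u\log(u/v)-u+v$ in the sparse regime.

Let $\mathcal I=\{a:\pi_a=\pi_{\min}\}$. We call $\theta$ *regular* if, for each $a\in\mathcal I$, the rows of $S$ remain distinct when column $a$ is deleted. Then $D_a>0$ and $S^{-a}$ has distinct rows. Almost every $S$ gives a regular model, and so does every planted partition model.

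## 3 Model selection methods

Let $\hat z_k$ maximize $\ell$ over $[k]^n$. The three criteria of CB are as follows.

- The NML is $\sup_{\pi,P}\mathbb P_{\pi,P}(A)$, normalized over networks.
- The NMCL is $e^{\ell(z)}$, normalized over networks and labels, and evaluated at $z=\hat z_k$.
- The DNML is the product of $\sup_P\mathbb P_P(A\mid z)$, normalized over networks, and $\sup_\pi\mathbb P_\pi(z)$, normalized over labels. It is also evaluated at $\hat z_k$.

Write $M_k(A)$ for any one of them. By Proposition A.1 of CB, the normalizing constants lie between $1$ and $n^{C_k}$, where $C_k$ depends only on $k$. Hence
$$\sum_A M_k(A)\le1,\qquad n^{-C_k}e^{\ell_k}\le M_k(A)\le\sum_{z\in[k]^n}e^{\ell(z)}.\tag{3.1}$$
We use no other property of the criteria. The estimator is
$$\hat k_n=\arg\max_{1\le k\le n}\{\log M_k(A)-\mathrm{pen}(k,n)\}.\tag{3.2}$$

Put $\Delta_k=\mathrm{pen}(k+1,n)-\mathrm{pen}(k,n)$. A deterministic penalty *has slopes* $(c_k)$ if it is nondecreasing in $k$ and $\Delta_k/n\to c_k<\infty$ for each $k$. The NML penalty of CB has slopes zero. Their DNML penalty has slopes $c_k=\log k$.

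For an arbitrary estimator and $\theta\in\Theta_{k_0}$, let
$$\mathrm{err}_n(\theta)=\mathbb P_\theta(\hat k_n\ne k_0),\qquad E(\pi)=-\log(1-\pi_{\min}).$$
The estimator is *consistent* if $\mathrm{err}_n(\theta)\to0$ for all $k_0$ and $\theta$. The first lower bound is elementary.

**Proposition 3.1.** *If an estimator is consistent and $k_0\ge2$, then $\mathrm{err}_n(\theta)\ge(1-o(1))e^{-nE(\pi)}$.*

*Proof.* For $a\in\mathcal I$, the event $N_a=0$ has probability $e^{-nE(\pi)}$. Given this event, the network is an SBM with parameters $(\pi^{-a},S^{-a})$. After merging equal rows, this model has fewer than $k_0$ communities, so $\hat k_n<k_0$ with conditional probability tending to one. ∎

We call an estimator *efficient* if it is consistent and $\mathrm{err}_n(\theta)\le e^{-nE(\pi)+o(n)}$ for every $\theta$ with $k_0\ge2$.

**Theorem 3.2.** *Consider (3.2) with any of the three criteria and a penalty with slopes $(c_k)$. For every $\theta\in\Theta_{k_0}$,*
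$$e^{-nc_{k_0}-o(n)}\le\mathbb P_\theta(\hat k_n>k_0)\le\mathrm{err}_n(\theta)\le e^{-n\min\{c_{k_0},E(\pi)\}+o(n)}.$$
*If the estimator is consistent, then it is efficient if and only if $c_k\ge\log\frac{k}{k-1}$ for all $k\ge2$.*

For $k_0=1$, the logarithmic penalty of CB already gives consistency (their Propositions A.2 and A.3). Their DNML and NMCL estimators are therefore efficient. They remain so when $n\log((k-1)!)$ is replaced by $n\log(k-1)$ for $k\ge2$, and no slope can be lowered further.

The lower bound in Theorem 3.2 uses only the two-sided inequality in (3.1). It therefore also covers the maximum likelihood and the Krichevsky–Trofimov integrated likelihood. With logarithmic penalties, all these estimators have error probability $e^{-o(n)}$.

We now ask how good an efficient estimator can be. For a probability vector $p$ on $[k]$, $k\ge2$, define
$$\Psi(p)=\sup_{q\in\Pi^k}\{E(q)-\mathrm{KL}(p\|q)\},$$
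and set $\Psi=0$ when $k=1$. For $k\ge2$ we have $0\le\Psi\le\log\frac{k}{k-1}$. If $p_a=0$, then $\mathrm{KL}(p\|q)\ge-\log(1-q_a)\ge E(q)$, so $\Psi(p)=0$. Otherwise $\Psi$ is given by a water-filling formula.

**Lemma 3.3.** *Let $p\in\Pi^k$, $k\ge2$, have ordered entries $p_{(1)}\le\dots\le p_{(k)}$. Then*
$$\Psi(p)=\sum_{a:\,p_a<t}p_a\log\frac t{p_a},\qquad t=\min_{2\le j\le k}\frac{p_{(1)}+\dots+p_{(j)}}{j-1}.$$
*In particular, $\Psi$ is continuous on $\Pi^k$.*

*Proof.* By the choice of $t$,
$$\sum_a(t-p_a)_+=\max_{0\le j\le k}\,(jt-p_{(1)}-\dots-p_{(j)})=t.$$
Put $v_a=\max(p_a,t)$. For $q\in\Pi^k$ put $u=q/(1-q_{\min})$, so that $\sum_a u_a-\min_a u_a=1$ and $E(q)-\mathrm{KL}(p\|q)=\sum_ap_a\log(u_a/p_a)$. The weights $(t-p_a)_+/t$ sum to one, so
$$\sum_ap_a\log\frac{u_a}{v_a}\le\sum_a\frac{p_a}{v_a}u_a-1=\sum_au_a-\sum_a\frac{(t-p_a)_+}{t}\,u_a-1\le0.$$
Equality holds for $q=v/(1+t)$, which gives $u=v$. ∎

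The second-order results take the following form, for numbers $x_a\ge0$ indexed by $a\in\mathcal I$. In the dense regime, with $m_a=\lfloor x_a\rfloor$,
$$\mathrm{err}_n(\theta)=(1+o(1))\sum_{a\in\mathcal I}\binom n{m_a}\pi_{\min}^{m_a}(1-\pi_{\min})^{n-m_a}.\tag{3.3}$$
In the sparse regime,
$$\log\mathrm{err}_n(\theta)=-nE(\pi)+\Big(\max_{a\in\mathcal I}x_a+o(1)\Big)\frac{\log(n\rho_n)}{\rho_n}.\tag{3.4}$$
Whenever we assert (3.3), we assume that no $x_a$ is a positive integer. Our main result is the following lower bound.

**Theorem 3.4.** *Let $\theta\in\Theta_{k_0}$ be regular, with $k_0\ge2$, and put*
$$x_a=\Psi(\pi^{-a})/D_a.$$
*Every efficient estimator satisfies (3.3) or (3.4), according to the regime, with $\ge$ in place of equality.*

The reason is that a community of $x/\rho_n$ nodes can arise by chance in a model with $k_0-1$ communities, at an exponential cost $xD_a$. An estimator that is efficient on all those smaller models must ignore it when $xD_a<\Psi(\pi^{-a})$.

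To attain the bound, let $\bar d$ be the observed average degree and $r_n=n/\sqrt{\log(e+\bar d)}$. Define $\mathrm{pen}^*(k,n)=\sum_{j<k}\Delta_j^*$, where
$$\Delta_j^*=\max_{z\in[j]^n}\{\ell(z)+n\Psi(p(z))\}-\ell_j+r_n.\tag{3.5}$$
This penalty requires no knowledge of $\rho_n$. It amounts to dividing the likelihood of each model by its optimal error probability, an idea from the competitive minimax tests of Feder and Merhav (2002).

**Theorem 3.5.** *Consider (3.2) with any of the three criteria.*

*(i) With $\mathrm{pen}^*$, the estimator is efficient. For every regular $\theta$ with $k_0\ge2$, it satisfies (3.3) or (3.4) with $x_a=\Psi(\pi^{-a})/D_a$.*

*(ii) With the DNML penalty of CB, and for every regular $\theta$ with $k_0\ge3$, it satisfies (3.3) or (3.4) with $x_a=\log(k_0-1)/D_a$.*

For $k_0\ge4$ we have $\Psi(\pi^{-a})<\log(k_0-1)$. In the dense regime, the ratio of the two error probabilities is then an arbitrarily large power of $n$ when the $D_a$ are small.

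## 4 Computational properties

For given labels, the DNML can be computed in polynomial time (CB, Section 4). The theory above, like that of CB, also maximizes over the labels, whereas their experiments use spectral clustering. This substitution can destroy the exponent. The cause is eigenvector localization, a familiar feature of sparse graphs (Krzakala et al., 2013).

**Proposition 4.1.** *Let $k_0\ge3$ and $n\rho_n\le n^{1/2-\epsilon}$ for some $\epsilon>0$. Replace $\hat z_k$ by any clustering of the rows of the matrix of $k$ leading eigenvectors of $A$ that gives equal rows equal labels. Then the DNML estimator with the penalty of CB has $\mathrm{err}_n(\theta)=e^{-o(n)}$.*

*Proof.* Take $L=\lceil C(n\rho_n+\log n)\rceil$ with $C$ large. Consider the event that the first $k_0L$ nodes form $k_0$ isolated cliques of size $L$, while the remaining graph has at least one edge and maximum degree below $L-1$. Its probability is at least $e^{-O(L^2\log n)}=e^{-o(n)}$.

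On this event the $k_0$ leading eigenvectors vanish outside the cliques, so all other nodes receive one label. The complete log-likelihood is then at most the maximized Erdős–Rényi log-likelihood of the remaining graph. The density of that graph lies between $n^{-2}$ and $2L/n$. Evaluating the one-community likelihood at this density bounds the complete log-likelihood by $\ell_1+O(L^2\log n)$. Since $\mathrm{pen}(k_0,n)-\mathrm{pen}(1,n)\ge n\log2$, the estimator prefers $1$ to $k_0$. ∎

The loss can be avoided. Fix $K$, and build lists $\mathcal L_k\subset[k]^n$, $k\le K$, as follows.

1. Let $\mathcal C$ be the convex set of $n\times n$ matrices $(\langle u_i,v_j\rangle)$ with $\|u_i\|^2,\|v_j\|^2\le(1+\bar d)^{9/8}/n$. By semidefinite programming, find $\hat B\in\mathcal C$ that minimizes $\|A-B\|_F^2$ up to an additive error of $1$.
2. For each nonempty $J\subset[k]$ and each choice of nodes $(i_b)_{b\in J}$, give node $i$ the label $b$ for which row $i_b$ of $\hat B$ is nearest to row $i$.
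3. For each such labeling and each symmetric $k\times k$ matrix $P'$ with entries in $n^{-4}\mathbb Z\cap(0,1)$, change one label at a time as long as some change at least doubles $\mathbb P_{P'}(A\mid z)$. Put the final labeling in $\mathcal L_k$.

Each run in Step 3 makes $O(n^2\log n)$ moves, so the total time is $n^{O(K^2)}$. Step 1 follows the use of Grothendieck's inequality by Guédon and Vershynin (2016). Local refinement of a rough partition is used, for instance, by Abbe and Sandon (2015).

**Theorem 4.2.** *Restrict (3.2) to $k\le K$, and take all maxima over $z$ within $\mathcal L_k$. The resulting DNML estimator with $\mathrm{pen}^*$ runs in polynomial time for fixed $K$, and it satisfies Theorem 3.5(i) on all models with $k_0\le K$.*

The proof of Theorem 3.4 uses only models with at most $k_0$ communities, so knowing $K$ does not weaken the lower bound.

## 5 Numerical illustration

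The first simulation of CB uses dense networks with $k_0=5$, and connection probabilities $0.8$ within and $0.3$ between communities. Theorems 3.4 and 3.5 give the following asymptotic orders, with exact maximization over the labels.

| $\pi$ | $D_a$ | $\Psi(\pi^{-a})$ | Error with the penalty of CB | Least error of an efficient estimator |
|---|---|---|---|---|
| $(0.2,0.2,0.2,0.2,0.2)$ | 0.1457 | 0.2877 | $n^{9}\,0.8^n$ | $n\,0.8^n$ |
| $(0.6,0.1,0.1,0.1,0.1)$ | 0.0647 | 0.1352 | $n^{21}\,0.9^n$ | $n^2\,0.9^n$ |

## 6 Discussion

A penalty of order $n$ is negligible next to the number of edges, yet it is on the scale of the large deviations of the labels. This is why consistency and a positive overestimation exponent are compatible in the SBM. Whether or not the linear term of CB is needed for consistency, such a term is needed for an exponentially small error probability.

Our second-order results exclude non-regular models, where a small community can be the only means of separating two large ones. They also exclude the integer values of $x_a$ in the dense regime. Finally, the algorithm of Section 4 shows that there is no computational barrier for fixed $K$, but it is not meant for practical use.

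## A Proof of auxiliary results

Fix $\theta\in\Theta_{k_0}$ and write
$$\rho=\rho_n,\qquad d=n\rho,\qquad \sigma_n=n(\log d)^{-3/4},\qquad F(z)=\log\mathbb P_{\rho S}(A\mid z).$$
Throughout, $n$ is large and constants do not depend on $Z$. An event is *overwhelming* if, given $Z$, it fails with probability at most $e^{-Cn}$ for every $C$ and all large $n$, uniformly in the $Z$ considered.

We use two counting facts. There are $e^{O(w\log(en/w))}$ labelings within Hamming distance $w$ of a given one. Changing $w$ labels changes $nH(p(z))$ by $O(w\log(en/w))$.

For $0<s<1$ let $g_s(u,v)=(1-s)u+sv-u^{1-s}v^s\ge0$. Put $\phi_s=g_s$ in the sparse regime and $\phi_s(u,v)=g_s(u,v)+g_s(1-u,1-v)$ in the dense regime. Then $\phi_s$ is continuous and vanishes only when $u=v$. Moreover $\phi_{1/2}(u,v)\ge\frac12(\sqrt u-\sqrt v)^2$, and $\phi_s/s\to\phi$ as $s\to0$.

The first lemma is a standard Chernoff bound; compare Zhang and Zhou (2016).

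**Lemma A.1.** *Take a finite family of pairs $(z,R)$, each a labeling and a matrix, with weights $\lambda_{z,R}\ge0$. The family and the weights may depend on $Z$ but not on $A$. Then*
$$\mathbb P\Big(\sum\lambda_{z,R}\,\mathbb P_{\rho R}(A\mid z)\ge e^{F(Z)}\,\Big|\,Z\Big)\le\sum\lambda_{z,R}^s\exp\Big(-\rho\sum_{i<j}\phi_s(S_{Z_iZ_j},R_{z_iz_j})\Big).$$

*Proof.* Apply $(\sum y)^s\le\sum y^s$ and Markov's inequality to the likelihood ratios. A pair of nodes with entries $u$ and $v$ contributes the factor $1-g_s(\rho u,\rho v)-g_s(1-\rho u,1-\rho v)\le e^{-\rho\phi_s(u,v)}$. ∎

Let $\rho\hat S(z)$ be the matrix of edge densities under $z$, with $0/0=0$. Thus
$$\ell(z)=\log\mathbb P_{\rho\hat S(z)}(A\mid z)-nH(p(z)).$$
Let $\mathcal R_k$ consist of all possible values of $\hat S(z)$ for $z\in[k]^n$, together with $S$ if $k=k_0$. It has $n^{O(1)}$ elements. Call $(z,R)$ *close* if
$$\sum_{i<j}\big(\sqrt{S_{Z_iZ_j}}-\sqrt{R_{z_iz_j}}\big)^2\le n^2d^{-1/2}.\tag{A.1}$$
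Call $Z$ *$\delta$-separating* if for all $b\ne b'$ there is $h$ with $N_h\ge\delta n$ and $S_{bh}\ne S_{b'h}$.

**Lemma A.2.** *(a) There is an overwhelming event $G$ on which $\bar d\asymp d$ and every pair $(z,R)\in[k]^n\times\mathcal R_k$, $k\le k_0$, that is not close satisfies*
$$\log\mathbb P_{\rho R}(A\mid z)\le F(Z)-n\sqrt d/2.$$

*(b) If $Z$ is $\delta$-separating and $(z,R)$ is close, there is a map $f:[k]\to[k_0]$ such that $Z_i=f(z_i)$ for all but $O(nd^{-1/2})$ nodes.*

*Proof.* (a) Binomial tail bounds give $\bar d\asymp d$ except with probability $e^{-\Omega(nd)}$. Lemma A.1, with $s=1/2$ and $\lambda=e^{n\sqrt d/2}$, bounds the remaining failure probability by $k_0^nn^{O(1)}e^{-n\sqrt d/4}$.

(b) Let $f(u)$ be a most frequent true label among the nodes with $z_i=u$. Fix $b\ne f(u)$, and suppose that $\mu$ nodes $i$ have $(z_i,Z_i)=(u,b)$. Match them injectively to nodes $i'$ with $(z_{i'},Z_{i'})=(u,f(u))$. Choose $h$ with $N_h\ge\delta n$ and $S_{bh}\ne S_{f(u)h}$.

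For $j\notin\{i,i'\}$ in community $h$, the pairs $\{i,j\}$ and $\{i',j\}$ have the same entry of $R$. Their two terms in (A.1) therefore add up to at least $\frac12(\sqrt{S_{bh}}-\sqrt{S_{f(u)h}})^2$. Each pair is used at most twice, so $\mu(\delta n-2)=O(n^2d^{-1/2})$. ∎

The next lemma is a change of measure in the manner of Stein's lemma.

**Lemma A.3.** *Suppose that $S^{-a}$ has distinct rows. Let $\theta'=(q,S^{-a})\in\Theta_{k_0-1}$, $y,\eta>0$ and $0<\delta<\min_h\pi_h^{-a}$. Uniformly over $m\le y/\rho$ and over sets $\mathcal B$ of networks,*
$$\mathbb P_\theta(A\in\mathcal B\mid N_a=m)\le o(1)+e^{n[\mathrm{KL}(\pi^{-a}\|q)+\rho mD_a+\eta]}\;\mathbb P_{\theta'}\big(A\in\mathcal B,\ \min_hN_h\ge\delta n\big).$$

*Proof.* Condition on community $a$ being a given set $T$ of size $m=o(n)$. Let $b$ attain $D_a$, and let $Y$ be $Z$ with $a$ replaced by $b$. Denote the law of $(A,Y)$ by $\mathbb Q$. Its log-density with respect to the law of the network and labels under $\theta'$ is
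$$\Lambda=\sum_{j\notin T}\log\frac{\pi^{-a}_{Y_j}}{q_{Y_j}}-m\log q_b+\sum_{\{i,j\}\cap T\ne\emptyset}X_{ij}.$$
Here $X_{ij}$ is the log-likelihood ratio of $A_{ij}$ for the means $\rho S_{Z_iZ_j}$ and $\rho S_{Y_iY_j}$, so $|X_{ij}|\le C(A_{ij}+\rho)$.

For $i\in T$ and $j\notin T$, the mean of $X_{ij}$ is $\rho(D_a+o(1))$. The pairs inside $T$ contribute $O(\rho m^2)=o(n)$ to both the mean and the variance. Hence
$$\mathbb E_{\mathbb Q}\Lambda=n[\mathrm{KL}(\pi^{-a}\|q)+\rho mD_a]+o(n).$$
Group the other random terms by $j\notin T$. The groups are independent, and their second moments are bounded because $\rho m\le y$. Thus $\mathrm{Var}_{\mathbb Q}\Lambda=O(n)$.

With $\mathbb Q$-probability tending to one, $\Lambda\le n[\mathrm{KL}(\pi^{-a}\|q)+\rho mD_a+\eta]$ and all classes of $Y$ have at least $\delta n$ nodes. Changing measure on this event proves the claim. ∎

Appendices B and C need only the following property of the labelings over which we maximize.

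**(L)** On $G$, if $Z$ is $\delta$-separating, some candidate $\tilde z\in[k_0]^n$ differs from $Z$ at no more than $nd^{-3/4}$ nodes and has $F(\tilde z)\ge F(Z)-O(\sigma_n)$.

When all labelings are candidates, take $\tilde z=Z$. Property (L) implies
$$\ell_{k_0}\ge F(Z)-nH(p(Z))-O(\sigma_n),\qquad \log\mathbb P_\theta(A,\tilde z)\ge\log\mathbb P_\theta(A,Z)-O(\sigma_n).\tag{A.2}$$

## B Non-overestimation

We refine the summation argument in Proposition A.2 of CB. It sums over all $k_0^n$ true labelings, but only $e^{o(n)}$ of them are compatible with a given network.

For a penalty with slopes, put $\Gamma_n=\Delta_{k_0}$. For $\mathrm{pen}^*$, put $\Gamma_n=nE(\pi)+n/(2\sqrt{\log d})$, omitting the first term if $k_0=1$.

**Proposition B.1.** *For every $\delta>0$,*
$$\mathbb P_\theta(\hat k_n>k_0,\ G,\ Z\text{ is }\delta\text{-separating})\le e^{-\Gamma_n+O(\sigma_n)}.$$

*Proof.* On $G$, every candidate $z\in[k_0]^n$ satisfies
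$$\log\mathbb P_\theta(A,z)\le\ell_{k_0}+\Delta_{k_0}-\Gamma_n.$$
This is immediate for a deterministic penalty. For $\mathrm{pen}^*$ it holds because $r_n\ge n/(2\sqrt{\log d})$ on $G$ and, for $k_0\ge2$,
$$\log\mathbb P_\theta(A,z)\le\ell(z)-n\mathrm{KL}(p(z)\|\pi)\le\ell(z)+n\Psi(p(z))-nE(\pi).$$

If $\hat k_n=k>k_0$, then $\log M_k\ge\ell_{k_0}+\Delta_{k_0}-O(\log n)$ by (3.1). Together with (A.2), this shows that on the event in question
$$\mathbb P_\theta(A,Z)\le M_k(A)\,e^{-\Gamma_n+O(\sigma_n)}.\tag{B.1}$$

Fix $A$, and let $z^\circ$ maximize $F$ over $[k_0]^n$. If $(A,Z)\in G$, then $(z^\circ,S)$ is close, since $F(z^\circ)\ge F(Z)$. By Lemma A.2(b), each such $\delta$-separating $Z$ is within distance $O(nd^{-1/2})$ of one of the $k_0^{k_0}$ labelings $f\circ z^\circ$. There are only $e^{O(\sigma_n)}$ such $Z$. Sum (B.1) over these $Z$, then over $A$ using (3.1), and finally over $k\le n$. ∎

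## C Non-underestimation

We regard $\pi^{-a}$ as a vector on $[k_0]$ with a zero at $a$ when comparing it with $p(Z)$.

**Proposition C.1.** *Use a penalty with slopes, or $\mathrm{pen}^*$.*

*(a) On $G$, if $Z$ is $\delta$-separating and $\hat k_n=k<k_0$, then at least $k_0-k$ communities have $O(nd^{-1/2})$ nodes.*

*(b) Suppose that the rows of $S$ remain distinct when column $a$ is deleted. Let $c=c_{k_0-1}$ for a penalty with slopes and $c=\Psi(\pi^{-a})$ for $\mathrm{pen}^*$, and let $y>c/D_a$. There are $\eta,\gamma>0$ such that*
$$\mathbb P_\theta(\hat k_n<k_0,\ G\mid Z)\le e^{-\gamma n}$$
*whenever $N_a\ge y/\rho$ and $\|p(Z)-\pi^{-a}\|_1\le\eta$.*

*Proof.* (a) The increments $\Delta_j$, $j<k_0$, are $O(n)$. Hence (3.1) and (A.2) give $\ell_k\ge F(Z)-O(n)$. By Lemma A.2(a), $(\hat z_k,\hat S(\hat z_k))$ is close. The map $f$ of Lemma A.2(b) misses at least $k_0-k$ communities, and each of them has $O(nd^{-1/2})$ nodes.

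(b) *Choice of constants.* Take $\xi>0$ with $D':=(c+3\xi)/y<D_a$. Since $\phi_s/s\to\phi$, we can fix $s$ and $\kappa>0$ such that, for all $b\ne a$ and $b'\ne b$,
$$\sum_{h\ne a}\pi_h^{-a}\phi_s(S_{b'h},S_{bh})\ge sD'\,\mathbb 1\{b'=a\}+2\kappa.\tag{C.1}$$
Put $\delta=\frac12\min_{h\ne a}\pi^{-a}_h$. Choose $\eta<\delta$ so small that moving $\pi^{-a}$ by at most $2\eta$ changes each sum in (C.1) by less than $\kappa/2$, and changes $\Psi$ by less than $\xi/2$.

All communities other than $a$ have at least $\delta n$ nodes, so $Z$ is $\delta$-separating. By (a), we need only consider the event $\hat k_n=k:=k_0-1$.

*Close pairs.* For a close pair $(z,R)$ with $k$ labels, $f$ must be a bijection onto $[k_0]\setminus\{a\}$. Relabel by $f$, and call the resulting pair *aligned*. The set $W=\{i:z_i\ne Z_i\}$ contains community $a$, so its size $w$ satisfies
$$y/\rho\le N_a\le w=O(nd^{-1/2}).$$
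By (A.1), $R_{bh}=S_{bh}+o(1)$ for $b,h\ne a$, uniformly over aligned pairs. Since $n/w\le d/y$ and $wd\ge yn$, there are $e^{o(wd)}$ aligned pairs with a given $w$, and
$$n|H(p(z))-H(p(Z))|\le Cw\log d.$$

*The penalty.* On $G\cap\{\hat k_n=k\}$ we have $\Delta_k\le n(c+\xi)$. This is clear for a deterministic penalty. For $\mathrm{pen}^*$, the maximizer $z'$ in (3.5) has $\ell(z')\ge\ell_k-n\log2\ge F(Z)-O(n)$, so $(z',\hat S(z'))$ is close. Hence $p(z')$ is within $2\eta$ of a permutation of $\pi^{-a}$, and $\Delta_k^*\le n\Psi(p(z'))+r_n\le n(c+\xi)$.

*The main estimate.* On the same event, (3.1) and (A.2) give
$$\sum_{z\in[k]^n}e^{\ell(z)}\ge\exp\{F(Z)-nH(p(Z))-n(c+\xi)-O(\sigma_n)\}.$$
The terms for which $(z,\hat S(z))$ is not close add up to at most $k^ne^{F(Z)-n\sqrt d/2}$, which is less than half of the right side. Each aligned pair comes from at most $k!$ labelings. Therefore
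$$\sum_{(z,R)\text{ aligned}}e^{n(c+2\xi)+Cw\log d}\;\mathbb P_{\rho R}(A\mid z)\ge e^{F(Z)}.\tag{C.2}$$

For an aligned pair, keep only the pairs of nodes $i\in W$, $j\notin W$. By (C.1) and the choice of $\eta$,
$$\rho\sum_{i<j}\phi_s(S_{Z_iZ_j},R_{z_iz_j})\ge sD'N_ad+\kappa wd\ge sn(c+3\xi)+\kappa wd.$$
The family of aligned pairs depends only on $Z$. Lemma A.1 thus bounds the conditional probability of (C.2) by
$$e^{-s\xi n}\sum_{w\ge y/\rho}e^{-\kappa wd+o(wd)}\le e^{-s\xi n}.\qquad∎$$

## D Proofs of the main results

We use binomial large deviations for the community sizes. As $\delta\to0$, the exponent of $\mathbb P(N_a\le\delta n)$ tends to $-\log(1-\pi_a)$. For $a\ne b$, that of $\mathbb P(N_a,N_b\le\delta n)$ tends to $-\log(1-\pi_a-\pi_b)$.

**Proof of Theorem 3.2.** If $\min_aN_a\ge\delta n$, then $Z$ is $\delta$-separating. Propositions B.1 and C.1(a) give
$$\mathbb P_\theta\big(\hat k_n\ne k_0,\ \min_aN_a\ge\delta n\big)\le e^{-\Gamma_n+O(\sigma_n)}+\mathbb P(G^c).\tag{D.1}$$
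Adding $\mathbb P(\min_aN_a<\delta n)$ and letting $\delta\to0$ proves the upper bound.

For the lower bound, fix $\xi>0$. Extend $\theta$ to $\theta^+\in\Theta_{k_0+1}$ by adding a community $a$, with $\pi^+=(\pi/2,1/2)$, $S_{aa}=S_{11}$ and $S_{ah}=(1-\epsilon)S_{1h}$ for $h\le k_0$. For small $\epsilon>0$, the rows remain distinct without column $a$, and $0<D_a\le\xi$. We can therefore choose an integer $m=m_n$ with
$$c_{k_0}+\xi\le\rho mD_a\le c_{k_0}+2\xi.$$
Proposition C.1(b), applied to $\theta^+$, and the law of large numbers give $\mathbb P_{\theta^+}(\hat k_n>k_0\mid N_a=m)\to1$. Lemma A.3, with $q=\pi$ and $\eta=\xi$, then gives
$$\mathbb P_\theta(\hat k_n>k_0)\ge\tfrac12e^{-n(c_{k_0}+3\xi)}.$$
Let $\xi\to0$. The last assertion follows because $E(\pi)\le\log\frac{k_0}{k_0-1}$, with equality for uniform $\pi$. ∎

**Proof of Theorem 3.4.** Let $a\in\mathcal I$. Let $0\le y_a<x_a$ if $k_0\ge3$, and $y_a=0$ if $k_0=2$. We claim that
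$$\max_{m\le y_a/\rho}\mathbb P_\theta(\hat k_n\ne k_0-1\mid N_a=m)\to0.\tag{D.2}$$
For $k_0=2$, this is consistency. For $k_0\ge3$, the definition of $\Psi$ provides $q$ with
$$E(q)>\mathrm{KL}(\pi^{-a}\|q)+y_aD_a.$$
Efficiency at $\theta'=(q,S^{-a})$ gives $\mathbb P_{\theta'}(\hat k_n\ne k_0-1)\le e^{-nE(q)+o(n)}$. Lemma A.3 with a small $\eta$ yields (D.2).

Two communities both have size $O(1/\rho)$ with probability $o(e^{-nE(\pi)})$. Hence (D.2) implies
$$\mathrm{err}_n(\theta)\ge(1-o(1))\sum_{a\in\mathcal I}\mathbb P(N_a\le y_a/\rho).\tag{D.3}$$
For $m=o(n)$ we have $\mathbb P(N_a\le m)\sim\mathbb P(N_a=m)$. In the dense regime, take $y_a=m_a$. In the sparse regime,
$$\log\mathbb P(N_a=\lfloor y/\rho\rfloor)=-nE(\pi)+(y+o(1))\rho^{-1}\log d,\tag{D.4}$$
and we let $y_a$ tend to $x_a$. ∎

**Proof of Theorem 3.5.** For $\mathrm{pen}^*$ we have $\sigma_n=o(n/\sqrt{\log d})$. So (D.1) gives consistency when $k_0=1$. Letting $\delta\to0$ as before, it gives $\mathrm{err}_n(\theta)\le e^{-nE(\pi)+o(n)}$ when $k_0\ge2$. The estimator is therefore efficient.

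Now let $\theta$ be regular, in either case (i) or case (ii). If $Z$ is not $\delta$-separating, then either two communities, or one community outside $\mathcal I$, have fewer than $\delta n$ nodes. For a small fixed $\delta$, this has probability $o(e^{-nE(\pi)})$. Proposition B.1 then gives
$$\mathbb P_\theta(\hat k_n>k_0)=o(e^{-nE(\pi)}).$$
In case (ii) we have used that $\log k_0>E(\pi)$ for $k_0\ge3$.

By Proposition C.1(a), outside an event of probability $o(e^{-nE(\pi)})$, underestimation requires $N_a\le Cnd^{-1/2}$ for some $a\in\mathcal I$. That inequality has probability $e^{-nE(\pi)+o(n)}$. Fix $y_a>x_a$, and condition on $N_a=m$ with $y_a/\rho\le m\le Cnd^{-1/2}$. The other labels are independent with law $\pi^{-a}$. By Hoeffding's inequality and Proposition C.1(b), the conditional probability of underestimation is at most $e^{-\gamma'n}$ for some $\gamma'>0$. Thus
$$\mathrm{err}_n(\theta)\le\sum_{a\in\mathcal I}\mathbb P(N_a\le y_a/\rho)+o(e^{-nE(\pi)}).$$
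In the dense regime, take $x_a<y_a<m_a+1$. In the sparse regime, use (D.4) and let $y_a$ decrease to $x_a$. This proves the upper bounds.

The lower bound in (i) is Theorem 3.4. For (ii), apply (D.1) to $\theta'=(\pi^{-a},S^{-a})$, where its right side is $e^{-n\log(k_0-1)+o(n)}$. Lemma A.3 with $q=\pi^{-a}$ gives (D.2), and hence (D.3), for every $y_a<\log(k_0-1)/D_a$. ∎

**Proof of Theorem 4.2.** The inequalities (3.1) hold for the restricted DNML, with $\ell_k$ and the sum over $z$ taken over $\mathcal L_k$. It remains to prove (L) for each fixed $\delta$, after intersecting $G$ with further overwhelming events. Let $Z$ be $\delta$-separating.

*Initial labeling.* Put $B^0=(\rho S_{Z_iZ_j})_{i,j}$. It factors through vectors of squared norm $O(\rho)$, so $B^0\in\mathcal C$ on $G$. By Bernstein's inequality and a union bound, except with probability $4^ne^{-\Omega(n\sqrt d)}$,
$$\max_{u,v\in\{\pm1\}^n}u^\top(A-B^0)v\le nd^{3/4}.\tag{D.5}$$
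Grothendieck's inequality states that replacing the signs by vectors of norm at most one multiplies such a maximum by at most $2$. Hence
$$\|\hat B-B^0\|_F^2\le2\langle A-B^0,\hat B-B^0\rangle+1=O(d^{15/8}).$$
Rows of $B^0$ from different communities are at squared distance $\Omega(d^2/n)$. Call a node *good* if its rows in $\hat B$ and $B^0$ differ by less than a quarter of the smallest such distance. All but $O(nd^{-1/8})$ nodes are good.

One of the choices in Step 2 takes a good node from each community that contains one. The resulting labeling $z^0$ is correct on all good nodes. By (D.5), the other nodes touch $o(nd)$ edges, so $F(Z)-F(z^0)\le o(nd)$.

*Three events.* Put $w_0=nd^{-3/4}$, and let $A(W)$ be the number of edges inside $W$. There is $\kappa>0$ such that, for every $\xi>0$ and all small enough $\tau\le\delta/2$, the following events are overwhelming.

1. $F(Z)-F(z)\ge\kappa wd$ for every $z$ at distance $w\in[w_0,\delta n/2]$ from $Z$.
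2. $A(W)\le\xi|W|d$ whenever $w_0\le|W|\le\tau n$.
3. $A(W)\le\sigma_n$ whenever $|W|\le w_0$.

For the first, each mislabeled node has at least $\delta n/2$ correctly labeled partners with which its entry of $S$ changes. Lemma A.1 with $s=1/2$ gives probability $e^{-\Omega(wd)}$ for each of the $e^{O(w\log d)}$ labelings.

For the other two, use $\mathbb P(A(W)\ge t)\le(e\mu/t)^t$, where $\mu=O(\rho|W|^2)$ is the mean. In the second event, this is at most $e^{-\xi|W|d}$ for each of $e^{O(|W|\log d)}$ sets. In the third, it is $\exp\{-\Omega(n(\log d)^{1/4})\}$ for each of at most $2^n$ sets.

*Local search.* Consider the run of Step 3 that starts at $z^0$ and uses the grid matrix nearest to $\rho S$. Its objective equals $F+o(1)$ uniformly, so $F$ increases along the run. The distance to $Z$ starts at $o(n)$ and changes by at most one per move. By the first event, it never reaches $\lfloor\tau n\rfloor$.

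Let $\tilde z$ be the final labeling, $W$ its set of errors, and $w=|W|$. Correcting any single label raises $F$ by at most $1$. A pair with exactly one endpoint in $W$ contributes the same amount to $F(Z)-F(\tilde z)$ as to the sum of these $w$ single corrections. Therefore
$$F(Z)-F(\tilde z)\le w+C\big(A(W)+\rho w^2\big).$$
If $w\ge w_0$, the right side is at most $wd\,(d^{-1}+C\xi+C\tau)$. For small $\xi$ and $\tau$ this is less than $\kappa wd$, contradicting the first event. Hence $w<w_0$, and the third event gives $F(Z)-F(\tilde z)\le O(\sigma_n)$. This is (L). ∎
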